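# Identification of Epidemic Networks from a Single Aggregate Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network models of epidemics are often validated against one time series, the total number of infected individuals. Existing results on identifying their contact matrices, however, require a time series at every node. We study what the total alone determines in the discrete-time susceptible-infected-susceptible (SIS) model, given one outbreak and no control input. The contact matrix, healing rates, group sizes, and initial state are all unknown. Uniqueness is meant up to relabeling, among models with no more nodes than the true one.

For every irreducible contact matrix with nonzero principal minors, and for generic group sizes and initial states, we give a necessary and sufficient condition for uniqueness. It holds for almost every model with at least three nodes and fails for almost every model with two. Next, take any strongly connected graph with at least three nodes and within-group transmission, and any positive group sizes. For almost all infection rates, healing rates, and coupling strengths, we show that every curve that is not eventually periodic determines all the parameters. Finally, we treat continuous time, and show that for almost every model with at least three nodes, polynomially many samples suffice and recovery is Lipschitz stable under noise.

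## I. Introduction

Mean-field SIS models over networks [1], [2] are the standard description of spread between interacting groups. Their thresholds, their equilibria, and the controllers designed for them depend on a contact matrix that is rarely measured.

In [3], Paré *et al.* give necessary and sufficient conditions for learning the rates of the discrete-time model when the graph is known and every node is observed at every step. Their first dataset, Snow's record of the 1854 cholera outbreak, meets neither requirement: it consists of a static map and one curve of daily totals. They therefore simulate three hand-built networks and read the best fit to the curve as evidence for that network. This raises the question studied here. *Does the aggregate curve of one outbreak determine the network that produced it?*

For linear dynamics the answer is no, since a scalar output of an $n$-state linear system is described by $2n$ numbers. Positive results for the SIS model use much more data. In [4], Prasse and Van Mieghem reconstruct the network from the time series of all nodes. In [5], Keliger and Horváth characterize when this is possible, given also the group sizes and healing rates, and prove that the problem is ill-conditioned for large networks. The one-experiment theory of Boullé *et al.* [6] requires the terms of the equation to be computable from the observations.

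Less is known for aggregate data. Di Lauro *et al.* infer the class of a random network [7], and Kiss and Simon find unidentifiable parameters in low-dimensional network-based models [8]. Lalovic and Kiss construct non-isomorphic graphs whose stochastic SI counts have the same law [9].

We show that, for the deterministic model, the answer is typically yes once there are three nodes.

1. For every irreducible contact matrix with nonzero principal minors, with generic group sizes and initial state, there is exactly one obstruction to identification, which we call a hidden group (Theorem 1). The network and rates need not be generic. Any strongly connected unweighted graph on at least three nodes, with homogeneous rates and a suitable self-weight, is identified (Corollary 1).
2. On any such graph, weighted or not, with any positive group sizes and almost all heterogeneous rates and coupling strengths, every outbreak that is not eventually periodic determines the parameters. For a small time step, the exact condition is that the curve is not constant (Theorem 2).
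3. In continuous time, the same model is identified for each fixed nonzero initial state and almost all rates (Theorem 3).
4. For almost every model with $n\ge3$ nodes, $O(n^4)$ samples suffice, at least $n^2+3n$ are needed, and the error is at most proportional to the noise (Theorem 4).

To our knowledge, these are the first results that recover an SIS contact network from one uncontrolled aggregate curve.

Our strategy of first finding a change of coordinates between two models goes back to realization theory [10], [11] and the state isomorphism method [12]. There the change of coordinates is in general nonlinear; Peeters and Hanzon give conditions under which it is linear for homogeneous polynomial systems [13]. We prove that it is affine by bounding its growth over the complex numbers. The use of a generic observable follows Takens [14], but we verify the hypotheses with Fakhruddin's theorem on periodic points [15]. Lemma 6 is an analogue, for sparse SIS maps, of his result that generic endomorphisms of projective space have no intermediate periodic subvarieties [16].

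Section II sets up the problem and Section III analyzes general quadratic systems. Section IV contains the identification theorems. Section V treats finite and noisy records, Section VI gives examples, and Section VII concludes.

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $x\gg0$ if all entries of $x$ are positive. A superscript on a state or output is a time index, and a superscript on a map denotes iteration. A set is *Zariski dense* in $\mathbb C^n$ if no nonzero polynomial vanishes on it. Closures and open sets in complex spaces refer to the Zariski topology. "Almost every" refers to Lebesgue measure. The entries of almost every real vector are algebraically independent over any given countable subfield of $\mathbb C$.

## II. SIS Models and Aggregate Data

Let $x_i$ be the infected fraction of group $i$, $\beta_{ij}$ the rate at which group $j$ infects group $i$, and $\delta_i$ the healing rate. With $B=[\beta_{ij}]$, $D=\operatorname{diag}(\delta)$, and $X=\operatorname{diag}(x)$, the continuous-time model is

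$$\dot x=f(x):=(I-X)Bx-Dx. \tag{1}$$

The model of [3] is its Euler discretization with a known step $h>0$. We observe only a total:

$$x^{k+1}=F(x^k):=x^k+hf(x^k),\qquad y^k=c^\top x^k. \tag{2}$$

Here $c_i$ is the size of group $i$, possibly multiplied by an unknown reporting rate.

A *model* is a tuple $\mathcal M=(B,\delta,c,x^0)$ with real entries, and $(y^k)_{k\ge0}$ is its *curve*. The model is *admissible* if $x^0\in[0,1]^n$, $c\gg0$, all rates are nonnegative, $h\delta_i\le1$, and $h\sum_j\beta_{ij}\le1$. In that case $F$ maps $[0,1]^n$ into itself [3, Lemma 1].

**Definition 1.** The curve *determines* an $n$-node model if every model with at most $n$ nodes and the same curve is obtained from it by permuting the nodes. The curve *determines the parameters* if this conclusion holds for $(B,\delta,c)$.

Competing models need not be admissible or satisfy any assumption below. The bound on their size cannot be dropped, because a group can always be split into two identical halves. When the curve determines the parameters, $n$ is itself identified, as the smallest size that fits.

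**Assumption 1.** We have $n\ge2$, and $B$ is irreducible.

**Assumption 2.** Every principal minor of $B$ is nonzero.

Assumption 2 requires transmission within each group. It holds, for example, if $B$ is strictly diagonally dominant.

**Definition 2.** A *hidden group* of $(B,\delta)$ is a vector $w\in\mathbb R^n$ with at least two nonzero entries such that, for some $m\in\mathbb R^n$ and $d\in\mathbb R$,

$$w^\top f(x)=(1-w^\top x)\,m^\top x-d\,w^\top x\quad\text{for all }x. \tag{3}$$

Thus $w^\top x$ is a combination of several groups that evolves like a single group. Comparing coefficients, (3) is equivalent to

$$w_i(\beta_{ij}-m_j)+w_j(\beta_{ji}-m_i)=0\quad\text{for all }i,j, \tag{4}$$

$$w^\top(B-D)=m^\top-d\,w^\top. \tag{5}$$

**Observation 1.** Let Assumption 1 hold, and let $w\ne0$ satisfy (3) and have support $S$. By (4), $m_j=\beta_{jj}$ for $j\in S$, and $m_j=\beta_{ij}$ for $i\in S$, $j\notin S$. If $S\ne[n]$, irreducibility gives $j\notin S$ with $m_j\neq0$. Entry $j$ of (5) then gives $\sum_iw_i=1$.

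**Lemma 1.** For each $n$ there is $T_n$ such that two models with at most $n$ nodes have the same curve whenever their first $T_n$ values agree.

*Proof.* Pad both models to $n$ nodes with zero entries. The differences of their outputs are polynomials in their entries. By Hilbert's basis theorem, finitely many of these polynomials generate the ideal of all of them. ∎

## III. Analysis

A *quadratic system* $(G,c,x^0)$ consists of a polynomial map $G:\mathbb C^n\to\mathbb C^n$ of degree at most two, the trajectory $x^k=G^k(x^0)$, and the output $y^k=c^\top x^k$. Let $\bar G$ be the homogeneous quadratic part of $G$, and put

$$p_k=c^\top G^k,\qquad \bar p_k=c^\top\bar G^k.$$

Then $\deg p_k\le2^k$, and $\bar p_k$ is the part of $p_k$ of degree $2^k$. A state is *distinguishable* if no other point of $\mathbb C^n$ gives the same values to all the $p_k$. We use three conditions.

- **(C1)** The $\bar p_k$ have no common zero in $\mathbb C^n$ other than $0$.
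- **(C2)** The $p_k$ generate the field $\mathbb C(x_1,\dots,x_n)$.
- **(C3)** The trajectory is Zariski dense in $\mathbb C^n$.

Under (C2), each $x_i$ is a quotient of polynomials in the $p_k$. Every state at which the denominators are nonzero is distinguishable. Hence the distinguishable states contain a dense open set.

**Proposition 1.** Let $(G,c,x^0)$ satisfy (C1)–(C3). Let $(G',c',z^0)$ be any quadratic system of dimension $n'\le n$ with the same output sequence. Then $n'=n$, and there is an invertible affine map $\Phi$ such that $p'_k=p_k\circ\Phi$ for all $k$ and $\Phi\circ G'=G\circ\Phi$.

*Proof.* Suppose that a polynomial $P$ satisfies $P(p'_0,\dots,p'_N)=0$. Evaluating at $z^k$ gives $P(y^k,\dots,y^{k+N})=0$ for all $k$. So $P(p_0,\dots,p_N)$ vanishes on the trajectory, and is zero by (C3).

Therefore $p'_k\mapsto p_k$ defines a surjection
$$\mathbb C[p'_0,p'_1,\dots]\to\mathbb C[p_0,p_1,\dots].$$
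The first domain has transcendence degree at most $n'$, and the second has transcendence degree $n$. A nonzero kernel would lower the transcendence degree, so $n'=n$ and the map is an isomorphism. By (C2), its inverse extends to an embedding $\mathbb C(x)\to\mathbb C(z)$. The images $\Phi_i$ of the $x_i$ are algebraically independent rational functions with $p_k(\Phi)=p'_k$.

Let $|\cdot|$ be a non-Archimedean absolute value on $\mathbb C(z)$ that is trivial on $\mathbb C$. We claim that

$$R:=\max_i|\Phi_i|\ \le\ \rho:=\max(1,|z_1|,\dots,|z_n|). \tag{6}$$

Suppose that $R>\rho$. Choose $i$ with $|\Phi_i|=R$ and put $u=\Phi/\Phi_i$. Both $p'_k$ and $p_k(\Phi)-\bar p_k(\Phi)$ have absolute value less than $R^{2^k}$. Hence $|\bar p_k(u)|<1$ for all $k$. By (C1) and the Nullstellensatz, a power of $x_i$ equals a finite sum $\sum_ka_k\bar p_k$ with polynomials $a_k$. At $u$ that power equals $1$, while the sum has absolute value less than $1$. This contradiction proves (6).

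Apply (6) to the absolute value attached to an irreducible polynomial. Then $\rho=1$, so that polynomial divides no denominator of $\Phi$. Thus $\Phi$ is a polynomial map. Applying (6) to $|\cdot|=e^{\deg}$ shows that $\Phi$ is affine. It is invertible because its entries are algebraically independent.

Finally,
$$p_k\circ\Phi\circ G'=p'_{k+1}=p_k\circ G\circ\Phi.$$
So $\Phi(G'(z))=G(\Phi(z))$ whenever the right side is distinguishable. This happens on a dense open set of $z$, since the image of $G$ contains $x^1,x^2,\dots$ and is therefore dense. The identity then holds everywhere. ∎

Call $G$ *regular* if $\bar G$ vanishes only at $0$. To verify (C1)–(C3) for regular maps, we need the following theorem.

**Proposition 2** ([15, Theorem 5.1]). Let $Y$ be a projective variety over an algebraically closed field, $\phi:Y\to Y$ a dominant morphism, and $\mathcal L$ a line bundle such that $\phi^*\mathcal L\otimes\mathcal L^{-1}$ is ample. Then the periodic points of $\phi$ are Zariski dense in $Y$.

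**Lemma 2.** Let $G$ be regular, with coefficients in an algebraically closed field $\Bbbk\subset\mathbb C$.

1. $G$ is finite and surjective, and its periodic points lie in $\Bbbk^n$.
2. Let $W\neq\emptyset$ be closed with $G(W)\subset W$. For large $r$, the set $G^r(W)$ is closed, has dimension $\dim W$, and its irreducible components are permuted by $G$. Periodic points are dense in each component.

*Proof.* By regularity, $G$ extends to a morphism of $\mathbb P^n$ that pulls $\mathcal O(1)$ back to $\mathcal O(2)$, and the hyperplane at infinity is its own preimage. Hence $G$ is finite and surjective. The equations $G^r(x)=x$ have no solution at infinity. So they have finitely many solutions, and these lie in $\Bbbk^n$.

A finite map preserves closedness and dimension. The decreasing closed sets $G^r(W)$ therefore stabilize, and $G$ permutes the components of the limit. Apply Proposition 2, with $\mathcal L=\mathcal O(1)$, to the projective closure of each component and an iterate that preserves it. ∎

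**Lemma 3.** Let $G$ and $\Bbbk$ be as in Lemma 2.

1. If the entries of $c$ are linearly independent over $\Bbbk$, then (C1) and (C2) hold, and every point of $\Bbbk^n$ is distinguishable.
2. If the entries of $x^0$ are algebraically independent over $\Bbbk$, then (C3) holds.

*Proof.* 1) The common zero set $W$ of the $\bar p_k$ is mapped into itself by the regular map $\bar G$. A periodic point of $\bar G$ in $W$ lies in $\Bbbk^n$ and satisfies $c^\top x=0$, so it is $0$. By Lemma 2, $\bar G^r(W)=\{0\}$ for some $r$. Regularity gives $W=\{0\}$, which is (C1).

Next, the closed set
$$E=\{(x,\tilde x):p_k(x)=p_k(\tilde x)\text{ for all }k\}$$
is mapped into itself by the regular map $G\times G$. At a periodic point in $E$ we have $x-\tilde x\in\Bbbk^n$ and $c^\top(x-\tilde x)=0$, so $x=\tilde x$. By Lemma 2, there is $r$ such that $G^r(x)=G^r(\tilde x)$ on all of $E$.

Now let $(x,\tilde x)\in E$ with $x\in\Bbbk^n$. Then $\tilde x$ lies in a finite fiber defined over $\Bbbk$, so $\tilde x\in\Bbbk^n$, and again $\tilde x=x$. Thus every point of $\Bbbk^n$ is distinguishable.

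Finitely many of the equations, say those with $k\le N$, define $E$. The map $(p_0,\dots,p_N)$ has one-point fibers through the dense set $\Bbbk^n$. In characteristic zero it is therefore birational onto its image, which gives (C2).

2) Let $W$ be the closure of the trajectory, and suppose $W\ne\mathbb C^n$. By Lemma 2, some $G^r(W)$ is the closure of a subset of $\Bbbk^n$. So a nonzero polynomial $P$ over $\Bbbk$ vanishes on it. Then $P\circ G^r$ is a nonzero polynomial over $\Bbbk$ that vanishes at $x^0$, a contradiction. ∎

**Lemma 4.** Let $G$ depend polynomially on a parameter vector $\theta$, with $G(0)=0$. Suppose that at one value $\theta_0$, (C1) holds, $0$ is distinguishable, and the gradients of the $p_k$ at $0$ span $\mathbb C^n$. Then, for all $\theta$ in a dense open set, (C1) and (C2) hold and $0$ is distinguishable.

*Proof.* Choose $N$ so that, at $\theta_0$, the forms $\bar p_0,\dots,\bar p_N$ have no common projective zero and $p_0,\dots,p_N$ generate the ideal $(x_1,\dots,x_n)$. The first property holds on an open set $U\ni\theta_0$.

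Over $U$, the scheme $p_0=\dots=p_N=0$ has no points at infinity, so it is finite over $U$. The length of its fibers is upper semicontinuous and equals one at $\theta_0$. On a smaller nonempty open set, the fiber is therefore the reduced point $0$. There $0$ is distinguishable, and $(p_0,\dots,p_N)$ is a finite map with a fiber of length one. Such a map is birational onto its image. ∎

## IV. Learning the Network

### A. Arbitrary Networks and Rates

**Theorem 1.** Let $B$ satisfy Assumptions 1 and 2, and let $\delta$ be arbitrary. There is a nonzero polynomial $\Delta$ such that, whenever $\Delta(c,x^0)\ne0$, the curve determines $(B,\delta,c,x^0)$ if and only if $(B,\delta)$ has no hidden group.

The proof uses one more lemma.

**Lemma 5.** Suppose that Assumption 1 holds, there is no hidden group, $(F,c,x^0)$ satisfies (C1)–(C3), and $0$ is distinguishable. Then the curve determines the parameters. If $x^0$ is also distinguishable, the curve determines the model.

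*Proof.* Take a model with at most $n$ nodes, the same curve, and trajectory $z^k$. Let $\Phi$ be given by Proposition 1. Since $p_j(\Phi(0))=p'_j(0)=0$ for all $j$, we have $\Phi(0)=0$. So $\Phi$ is linear.

Since $p_j(\Phi z^k)=y^{j+k}=p_j(x^k)$, we have $\Phi z^k=x^k$ whenever $x^k$ is distinguishable. These $x^k$ are Zariski dense, so they span $\mathbb R^n$, and $\Phi$ is real.

The conjugacy reads $\Phi^{-1}f(x)=f'(\Phi^{-1}x)$, where $f'$ is the vector field of the second model. Hence each row of $\Phi^{-1}$ satisfies (3). As there is no hidden group, each row has one nonzero entry, which equals $1$ by Observation 1. Thus $\Phi$ is a permutation matrix. After relabeling, $f'=f$ and $c'=c$. The quadratic terms of $f$ give $B$, and its linear terms then give $\delta$. If $x^0$ is distinguishable, then also $\Phi z^0=x^0$. ∎

*Proof of Theorem 1.* The quadratic part of $F$ is $-hXBx$. If it vanished at a vector with nonempty support $S$, the principal submatrix of $B$ on $S$ would be singular. So $F$ is regular.

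Suppose there is no hidden group. Let the $2n$ entries of $(c,x^0)$ be algebraically independent over $\mathbb Q(h,B,\delta)$. Apply Lemma 3.2 with the algebraic closure of this field, and Lemma 3.1 with the algebraic closure of $\mathbb Q(h,B,\delta,x^0)$. Lemma 5 then shows that the curve determines the model.

The set of pairs $(c,x^0)$ for which this fails is therefore null. By Lemma 1 and the Tarski–Seidenberg theorem [17], it is semialgebraic. A null semialgebraic set lies in the zero set of a nonzero polynomial.

Conversely, let $w$ be a hidden group, say with $w_1w_2\ne0$. By (3), the coordinates $(w^\top x,x_2,\dots,x_n)$ obey a model of the form (2) with the same curve. Its second output weight is $c_2-c_1w_2/w_1$. For $c$ outside finitely many hyperplanes, this differs from every $c_i$, so the new model is not a relabeling. ∎

Hidden groups are easy to rule out.

**Proposition 3.** Let $n\ge3$ and let Assumption 1 hold.

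1. Suppose $\beta_{jj}>\beta_{ij}$ for all $i\ne j$. A hidden group exists if and only if there are nodes $i\ne j$ such that $\beta_{il}=\beta_{jl}$ for all $l\notin\{i,j\}$, and
$$\delta_j-\delta_i=(\beta_{ii}+\beta_{ij})-(\beta_{jj}+\beta_{ji})\ne0.$$
2. Suppose $\beta_{jj}\ne\beta_{ij}$ for all $i\ne j$. If the $\delta_i$ are algebraically independent over $\mathbb Q(B)$, there is no hidden group.

*Proof.* Let $w$ be a hidden group with support $S$. For distinct $i,j\in S$, (4) gives

$$w_i(\beta_{jj}-\beta_{ij})+w_j(\beta_{ii}-\beta_{ji})=0. \tag{7}$$

1) By (7), any two nonzero entries of $w$ have opposite signs, so $S=\{i,j\}$. By Observation 1, rows $i$ and $j$ of $B$ agree outside $S$, and $w_i+w_j=1$. Put $a=\beta_{ii}-\beta_{ji}$ and $b=\beta_{jj}-\beta_{ij}$. Then (7) forces $a\ne b$ and $(w_i,w_j)=(a,-b)/(a-b)$. Entries $i$ and $j$ of (5) become $d=\delta_i-b=\delta_j-a$, which is the stated condition. Conversely, under that condition these values of $w$ and $d$, with $m$ as in Observation 1, satisfy (4) and (5).

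2) By (7), $w=tu$, where $u$ has entries in $\mathbb Q(B)$ and depends only on $B$ and $S$. The vector $m$ also depends only on $B$ and $S$. For $j\in S$, (5) gives
$$\delta_j=d+\frac{(u^\top B)_j}{u_j}-\frac{m_j}{t\,u_j}.$$
So $(\delta_j)_{j\in S}$ lies in an affine subspace of dimension at most two defined over $\mathbb Q(B)$. If $|S|=2$, Observation 1 fixes $t$, and the dimension is at most one. In both cases the dimension is less than $|S|$, which contradicts independence. ∎

**Corollary 1.** Let $A$ be the $0$–$1$ adjacency matrix of any strongly connected directed graph with $n\ge3$ nodes and no loops. Let $B=\beta(A+\gamma I)$ with $\beta>0$, and let all healing rates be equal. Suppose that $\gamma$ exceeds every row sum of $A$, or that $\gamma>1$ is rational and not an integer. Then the curve determines the model for all $(c,x^0)$ outside the zero set of a nonzero polynomial.

*Proof.* In the first case $B$ is strictly diagonally dominant. In the second, each principal minor of $A+\gamma I$ is a monic integer polynomial in $\gamma$, and so is nonzero. Proposition 3.1 excludes hidden groups, and Theorem 1 applies. ∎

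**Remark 1.** Proposition 1 does not require the competing system to be an SIS model. Under Assumption 2 and for almost every $(c,x^0)$, any quadratic system with at most $n$ states that reproduces the curve is the true system in other affine coordinates. An exact fit thus tests the form of the dynamics as well as the parameters.

### B. Arbitrary Outbreaks and Group Sizes

Real outbreaks start from special states, such as a single infected node. We now remove all genericity from $c$ and $x^0$ and place it on the rates. Fix an irreducible nonnegative matrix $A=[a_{ij}]$ with zero diagonal, and let

$$B=\operatorname{diag}(\beta_1,\dots,\beta_n)(I+\kappa A). \tag{8}$$

This is the heterogeneous model of [3], with unit self-weights and coupling strength $\kappa$. Competing models are not required to have the form (8).

**Theorem 2.** Let $n\ge3$, and fix $A$ as above and $c\gg0$. For almost every $(\beta,\delta,\kappa)\in\mathbb R^{2n+1}$, the following hold simultaneously for all initial states.

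1. If the trajectory is an infinite set, and in particular if the curve is not eventually periodic, then the curve determines the parameters.
2. If the model is admissible and $h(\delta_i+2\sum_j\beta_{ij})<1$ for all $i$, then the curve determines the parameters if and only if it is not constant.

The main step is to show that no infinite trajectory satisfies a polynomial relation.

**Lemma 6.** Let the $2n+1$ numbers $\beta_i,\delta_i,\kappa$ be algebraically independent over $\mathbb Q(h,A)$. Then every trajectory of $F$ in $\mathbb C^n$ is finite or Zariski dense.

*Proof.* Put $b_i=h\beta_i$, $\lambda_i=1+h(\beta_i-\delta_i)$, and $\tilde a_{ij}=\beta_ia_{ij}/\beta_j$. In the coordinates $v_i=b_ix_i$, the map $F$ becomes

$$G_\kappa(v)_i=g_i(v_i)+\kappa(b_i-v_i)\sum_j\tilde a_{ij}v_j,\qquad g_i(t)=t(\lambda_i-t). \tag{9}$$

Both $G_0$ and $G_\kappa$ are regular, since the principal minors of $I+\kappa A$ are polynomials in $\kappa$ with constant term $1$. We classify the periodic varieties of $G_0$, and then show that coupling destroys those of intermediate dimension.

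*Step 1: the uncoupled map.* The conclusion of this step is a special case of the theory of Medvedev and Scanlon [18]; we give a direct proof.

Let $t$ be a periodic point of $g(t)=t(\lambda-t)$. Then $|g(t)|\le|\lambda|+1$, since larger points escape. Hence
$$|g'(t)|^2=|\lambda^2-4g(t)|\ge|\lambda|^2-4|\lambda|-4,$$
and all multipliers of cycles tend to infinity with $\lambda$. If a multiplier were algebraic for one transcendental $\lambda$, then by field isomorphism the same multiplier would occur for every transcendental $\lambda$. So every multiplier of $g_i$ is transcendental. It is also algebraic over $\mathbb Q(\lambda_i)$. Since the $\lambda_i$ are algebraically independent, iterates of $g_i$ and $g_j$ share no multiplier when $i\ne j$.

Let $Y_0$ be an irreducible variety mapped onto itself by an iterate of $G_0$. Its smooth periodic points are dense, by Lemma 2. At each of them, the tangent space is invariant under a diagonal matrix with distinct entries, so it is a coordinate subspace. One such subspace $\mathbb C^S$ occurs on a dense set, and then $dv_j=0$ on $Y_0$ for $j\notin S$. Therefore

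$$Y_0=\{v:v_j=q_j\text{ for all }j\notin S\}, \tag{10}$$

where each $q_j$ is periodic for $g_j$.

*Step 2: reduction at $\kappa=0$.* Suppose some infinite trajectory is not dense. Lemma 2, applied to its closure, gives an irreducible variety $Y$ with $0<\dim Y<n$, with $G_\kappa^r(Y)=Y$ for some $r\ge1$, and with dense periodic points.

Let $\Bbbk$ be the algebraic closure of $\mathbb Q(h,A,\beta,\delta)$. Then $Y$ is defined over a finite extension $K$ of $\Bbbk(\kappa)$, which we enlarge so that $Y$ has a periodic point in $K^n$. Choose a discrete absolute value on $K$, trivial on $\Bbbk$, with $|\kappa|<1$. Let $O$ be its valuation ring. The residue field is $\Bbbk$.

If $\max_i|v_i|>1$, then applying (9) squares this maximum. So the periodic point lies in $O^n$. The closure of $Y$ in affine space over $O$ therefore has a nonempty special fiber. This fiber has pure dimension $\dim Y$ and is mapped into itself by $G_0^r$. As $G_0$ is finite, $G_0^r$ maps components onto components. After replacing $r$ by a multiple, one component $Y_0$ is mapped onto itself. It has the form (10), with $|S|=\dim Y$.

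Let $L=K(Y)$, and let $\sigma:L\to L$ be composition with $G_\kappa^r$. Let $\mathcal V$ be the set of extensions of the absolute value to $L$ such that:

- $|v_i|\le1$ for all $i$;
- the residues $\bar v_i$, $i\in S$, are algebraically independent over $\Bbbk$;
- $\bar v_j=q_j$ for $j\notin S$.

This set is nonempty: take a discrete valuation ring dominating the local ring of the closure of $Y$ at the generic point of $Y_0$. It is finite, because every member extends the Gauss absolute value of $K(v_i:i\in S)$, and $L$ is a finite extension of that field.

The operation $|\cdot|\mapsto|\sigma(\cdot)|$ maps $\mathcal V$ into itself. After replacing $r$ by a multiple once more, it fixes some member, which we use from now on. The residue field is a finite extension of $E=\Bbbk(\bar v_i:i\in S)$. The map $\sigma$ acts on it, with $\sigma\bar v_i=g_i^r(\bar v_i)$.

*Step 3: an edge leaving $S$ gives a contradiction.* By irreducibility, there are $j\notin S$ and $i\in S$ with $\tilde a_{ji}\ne0$. Put $\eta=v_j-q_j$, so that $|\eta|<1$, and put $\mu=(g_j^r)'(q_j)$. Expanding in $\eta$ and $\kappa$ gives

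$$|\sigma\eta-\mu\eta-\kappa P(v)|\le\max(|\eta|^2,|\kappa|^2), \tag{11}$$

where
$$P(v)=\sum_{k=0}^{r-1}(g_j^{r-1-k})'\big(g_j^{k+1}(v_j)\big)\,\big(b_j-g_j^k(v_j)\big)\sum_l\tilde a_{jl}\,g_l^k(v_l).$$

The residue $\bar P$ is a polynomial in the $\bar v_i$, $i\in S$, of degree exactly $2^{r-1}$. Indeed, only the term $k=r-1$ can reach this degree. Its factor $b_j-g_j^{r-1}(q_j)$ is nonzero because $b_j$ is transcendental over $\mathbb Q(\lambda_j)$. By (11), one of two cases occurs.

- (a) $|\eta|\le|\kappa|$. The residue $\xi$ of $\eta/\kappa$ satisfies $\sigma\xi=\mu\xi+\bar P$.
- (b) $|\eta|>|\kappa|$. Choose an integer $e\ge1$ and $t\in K$ with $|\eta^e|=|t|$. The residue $\xi\ne0$ of $\eta^e/t$ satisfies $\sigma\xi=\mu^e\xi$.

In both cases $\xi$ and $\sigma\xi$ have the same degree over $E$. So $\sigma$ carries the minimal polynomial of $\xi$ to that of $\sigma\xi$. Let $R\in E$ be the mean of the roots of the former in case (a), and their product in case (b). Then

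$$\text{(a)}\ \ \sigma R=\mu R+\bar P,\qquad\text{(b)}\ \ \sigma R=\mu^{e'}R,\quad R\ne0,\ e'\ge1.$$

The substitution $\sigma$ multiplies the degree of each polynomial in $E$ by $2^r$. It preserves coprimality, because it comes from a finite map. Comparing denominators shows that $R$ is a polynomial. If $R$ were not constant, comparing degrees would give $2^r\deg R\le\max(\deg R,2^{r-1})$, which is impossible. So $R$ is constant.

In case (a), this makes $\bar P$ constant. In case (b), it makes the transcendental number $\mu$ a root of unity. Both are contradictions. ∎

*Proof of Theorem 2.* Take $\kappa=0$, with $(\beta,\delta)$ algebraically independent over $\mathbb Q(h,c)$. In the coordinates (9), the map has coefficients in $\mathbb Q(\lambda)$, and the output weights $c_i/b_i$ are algebraically independent over that field. By Lemma 3.1, (C1) holds and $0$ is distinguishable. The gradients of the $p_k$ at $0$ are the vectors $(c_i\lambda_i^k/b_i)_{i\in[n]}$, which span $\mathbb C^n$ because the $\lambda_i$ are distinct.

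By Lemma 4, for almost every $(\beta,\delta,\kappa)$, conditions (C1) and (C2) hold and $0$ is distinguishable. For almost every $(\beta,\delta,\kappa)$, Proposition 3.2 and Lemma 6 also apply. None of these conditions involves $x^0$. Part 1 follows from Lemma 5.

For part 2, a constant curve is reproduced by a one-node model. By part 1, it remains to show that a finite trajectory is an equilibrium.

The step-size condition makes $hf$ a contraction on $[0,1]^n$ in the maximum norm. So $F$ is injective there, and a finite trajectory is a cycle. The same condition makes the Jacobian of $F$ nonnegative, so $F$ preserves order. Supports grow along a nonzero trajectory until they equal $[n]$, so a nonzero cycle consists of positive vectors.

Let $x,\tilde x$ lie on such a cycle, and suppose $t=\min_i\tilde x_i/x_i<1$. Then
$$F(\tilde x)\ge F(tx)=tF(x)+ht(1-t)XBx\gg tF(x).$$
Repeating this around the cycle gives $\tilde x\gg tx$, a contradiction. Hence $\tilde x\ge x$, and by symmetry $\tilde x=x$. ∎

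### C. Continuous Time

Definition 1 applies to (1), with the curve $y(t)=c^\top x(t)$ observed on an interval $[0,\tau]$, $\tau>0$.

**Theorem 3.** Let $n\ge3$, and fix $A$ as in (8), $c\gg0$, and $x^0\in[0,1]^n\setminus\{0\}$. For almost every $(\beta,\delta,\kappa)$, the curve of (1) determines the model.

*Proof.* Redefine $p_k$ as the $k$th Lie derivative of $c^\top x$ along $f$. Its degree is at most $k+1$; let $\bar p_k$ be its part of degree $k+1$.

The proofs of Proposition 1 and Lemmas 4 and 5 carry over, with $k+1$ in place of $2^k$ and time derivatives in place of shifts. For the conjugacy, differentiate $p'_k=p_k\circ\Phi$ along $f'$. This shows that $D\Phi\,f'-f\circ\Phi$ is annihilated by all the $dp_k$, which generically span by (C2). Also, $\Phi z(t)=x(t)$ at one time implies it at time zero. By Proposition 3.2, it remains to check the hypothesis of Lemma 4, and (C3).

For the former, take $\kappa=0$, $\beta\gg0$, and distinct positive $r_i=\beta_i-\delta_i$. With $v_i=\beta_ix_i$, we have $\dot v_i=v_i(r_i-v_i)$ and
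$$\bar p_k=(-1)^kk!\sum_i(c_i/\beta_i)(v_i)^{k+1}.$$
The weights are positive, so grouping equal nonzero $v_i$ and using the Vandermonde determinant gives (C1).

The common zero set of the $p_k$ is therefore finite. It is invariant under the flow, so it consists of equilibria, at which $v_i\in\{0,r_i\}$. Since $p_0=0$ there, it is $\{0\}$. The gradients at $0$ span because the $r_i$ are distinct.

For (C3), let $\ell_i$ be the length of a shortest infection path from the support of $x^0$ to $i$. Substitute $x_i=\kappa^{\ell_i}u_i$. The resulting vector field is polynomial in $(\beta,\delta,\kappa)$, and $u(0)=x^0$. A polynomial of given degree vanishes on the trajectory exactly when all its Lie derivatives vanish at $u(0)$. This is a linear system in its coefficients, with entries polynomial in the parameters. It therefore suffices to find one parameter value at which the $u$-trajectory is dense.

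Take $\kappa=0$, with $\beta_i=0$ if $\ell_i=0$ and $\beta_i=1$ otherwise. The system becomes linear:
$$\dot u_i=r_iu_i+\sum_{j:\,\ell_j=\ell_i-1}a_{ij}u_j.$$
Choose the $r_i$ linearly independent over $\mathbb Q$, with $r_j<r_i$ whenever $\ell_j<\ell_i$. By back substitution, the left eigenvector for $r_i$ is nonnegative, and positive along a shortest path to $i$. Its product with $x^0$ is therefore positive.

In eigencoordinates the trajectory is $(\alpha_ie^{r_it})_{i\in[n]}$ with all $\alpha_i\ne0$. Distinct monomials give distinct exponentials, so the trajectory is dense. ∎

## V. Finite and Noisy Records

We return to (2). An $n$-node model has $\nu=n^2+3n$ entries.

**Theorem 4.** Let $n\ge3$ and $T=\nu(\nu+3)/2$. For almost every model $\mathcal M\in\mathbb R^\nu$, the following hold.

1. The first $T$ values of the curve determine $\mathcal M$. No set of fewer than $\nu$ values does.
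2. Let $\mathcal K\subset\mathbb R^\nu$ be compact and contain $\mathcal M$. There is $C=C(\mathcal M,\mathcal K)$ such that, if the first $T$ values are each measured with error at most $\varepsilon$, then every least-squares fit over $\mathcal K$ lies within $C\varepsilon$ of a relabeling of $\mathcal M$.

*Proof.* Suppose the entries of $\mathcal M$ are algebraically independent over $\mathbb Q(h)$. By Proposition 3.2 and the proof of Theorem 1, the whole curve determines $\mathcal M$.

Regard $y^k$ as a polynomial in the $\nu$ entries. By induction, its degree is at most $2^{k+1}$. Put $K_j=\mathbb C(y^0,\dots,y^{j-1})$ and $K_\infty=\bigcup_jK_j$.

By the constant rank theorem, a polynomial map on $\mathbb R^\nu$ of generic rank less than $\nu$ has an infinite fiber through almost every point. This proves the lower bound in part 1. Together with Lemma 1, it also shows that $K_\infty$ has transcendence degree $\nu$.

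The substitution $x^0\mapsto F(x^0)$ is an injective endomorphism of $\mathbb C(\mathcal M)$, since $F$ is surjective under Assumption 2. It sends $y^k$ to $y^{k+1}$. So if $y^j$ is algebraic over $K_j$, then all later values are too. It follows that $y^0,\dots,y^{\nu-1}$ are algebraically independent. Bézout's inequality gives
$$[K_\infty:K_\nu]\le[\mathbb C(\mathcal M):K_\nu]\le\prod_{k=0}^{\nu-1}2^{k+1}=2^{\nu(\nu+1)/2}.$$

By the same substitution, $K_{j+1}=K_j$ implies $K_\infty=K_j$. Each strict inclusion after $K_\nu$ at least doubles the degree. Hence $K_T=K_\infty$.

Each $y^k$ with $k<T_n$ is thus a quotient of polynomials in $y^0,\dots,y^{T-1}$. For almost every $\mathcal M$, none of these finitely many denominators vanishes. Any model, padded to $n$ nodes, that matches the first $T$ values of $\mathcal M$ then matches the first $T_n$. By Lemma 1 it has the same curve. This proves part 1.

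Let $Y=(y^0,\dots,y^{T-1})$. By algebraic independence, $Y$ is an immersion at almost every $\mathcal M$, and hence at its relabelings. Near these points, the distance from a model $\mathcal M'$ to the nearest relabeling is at most a constant times $\|Y(\mathcal M')-Y(\mathcal M)\|$. Part 1 and compactness extend this bound to all of $\mathcal K$. A least-squares fit satisfies $\|Y(\mathcal M')-Y(\mathcal M)\|\le2\varepsilon\sqrt T$, which proves part 2. ∎

## VI. Examples

*Two groups are not identifiable.* Let $h\le1/5$, and consider

$$B=\begin{bmatrix}3&1\\1&2\end{bmatrix},\quad\delta=\begin{bmatrix}2\\3\end{bmatrix},\qquad B'=\begin{bmatrix}3/2&7/2\\1/2&5/2\end{bmatrix},\quad\delta'=\begin{bmatrix}1\\3\end{bmatrix}.$$

The vector $w=(2,-1)$ is a hidden group of $(B,\delta)$, with $m=(3,2)$ and $d=1$. The substitution $z=(2x_1-x_2,x_2)$ turns the first model into the second, with $c'=(c_1/2,\ c_1/2+c_2)$. The two curves coincide. If the first model is admissible and $0\le2x_1^0-x_2^0\le1$, so is the second.

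This behavior is typical for $n=2$. Put $u=(\beta_{11}-\beta_{21},\ \beta_{12}-\beta_{22})$ and $m=(\beta_{11},\beta_{22})$. Then $w=tu$ satisfies (4), and (5) becomes
$$t\,u^\top(B-D)+(td)\,u^\top=m^\top.$$
This is a square linear system in $t$ and $td$. In the example it is nonsingular, and $t$, $u_1$, $u_2$ are nonzero. The same therefore holds for almost every $(B,\delta)$. By Theorem 1, almost no two-node model is determined by its curve.

*Some genericity is unavoidable.* In Corollary 1, let the graph be regular and let $x^0$ have equal entries. All nodes then evolve identically, and the curve is that of a one-node model. So Theorem 1 cannot hold for all initial states, and Theorem 2 cannot hold for all rates.

## VII. Conclusion

The aggregate curve of one outbreak typically determines an SIS network with at least three groups, together with its rates and group sizes, among models of no greater size. For irreducible contact matrices with nonzero principal minors and generic sizes and initial states, hidden groups are the only obstruction. For almost all heterogeneous rates and coupling strengths on a given graph, every outbreak that is not eventually periodic suffices. In these settings, validating a network against a total count, as proposed in [3], is sound in principle.

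Several questions remain open. Assumption 2 excludes matrices with zero diagonal, as well as the undirected $0$–$1$ matrices with unit diagonal used in [3]. Assumption 1 excludes the one-way pump network of that paper. We have not given an efficient reconstruction algorithm or closed the gap between $\nu$ and $\nu(\nu+3)/2$ samples. Finally, we do not bound the constant in Theorem 4. The results of [5] suggest that it grows with $n$, so a rough fit for a large network should not be read as identification.
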